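\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[A short proof of the bistochastic error bound]
{A short proof of the trace norm error bound for bistochastic kernel
matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 65F55; Secondary: 15A60}
\keywords{kernel matrices; bistochastic normalization; low rank
approximation; trace norm; perturbation bounds}

\begin{document}

\begin{abstract}
We give a short proof of the trace norm error bound of Vales and
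Giannakis for the low rank approximation of bistochastic kernel
matrices.
Our argument consists of one matrix identity and one estimate for the
columns of the kernel matrix, and needs no perturbation bounds for the
inverses or square roots of the normalization matrices.
The resulting inequality is stronger than the original one: two of its
four terms disappear, and the trace of the kernel error is replaced by
its Frobenius norm.
The same column estimate yields the companion bound for the symmetric
normalization, with one term in place of three.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Spectral methods for data analysis usually act on a kernel matrix that
has been rescaled by its row sums.
For large datasets, the matrix is first replaced by a low rank
approximation, obtained for example by the Nystr\"om method or by
randomly pivoted Cholesky factorization \cite{Fowlkes2004,Chen2025}.
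This changes the row sums as well as the entries, so a guarantee for the
kernel matrix does not immediately give one for its normalization.

For the symmetric normalization, Pourkamali-Anaraki
\cite{Pourkamali2020} bounded the resulting error in the operator norm,
for small perturbations.
Vales and Giannakis \cite{Vales2025} obtained trace norm bounds for both
the symmetric normalization and the bistochastic one, which originates
in the work of Coifman and Hirn \cite{Coifman2013}.
Their main theorem is the bistochastic bound
\cite[Theorem 3.7]{Vales2025}.
Its proof, the only one we know of, uses three lemmas to follow the
error through each factor of the normalized matrix.

In this work we show that it is enough to estimate the error after the
first step of the normalization, in which every column is divided by its
sum.
We measure that error by the sum of the Euclidean lengths of its
columns.
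This one number dominates both the trace norm of the error and the
length of its vector of row sums, and an exact identity shows that
nothing else is needed.

In the rest of Section \ref{sec:intro} we fix the notation and recall
the bounds of \cite{Vales2025}.
Section \ref{sec:error} states our stronger versions and relates them to
earlier work, and Section \ref{sec:conclusion} concludes.
Appendix \ref{app:proof} contains the complete proofs, which do not
invoke any result of \cite{Vales2025}.

\subsection{Normalized kernels}\label{sec:kernel}
We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the
operator, Frobenius and trace norms of a matrix, $\norm{\cdot}_2$ for
the Euclidean norm, and $1_N$ for the all-ones vector in $\Rbb^N$.
The kernel function enters only through the following property of its
matrix, which holds for all kernels considered in \cite{Vales2025}.

\begin{assumption}\label{asm:kernel}
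The matrix $K\in\Rbb^{N\times N}$ is symmetric positive semidefinite and
has positive entries.
\end{assumption}

The symmetric and bistochastic normalizations of $K$ are
$$L=D^{-1/2}KD^{-1/2}\qquad P=D^{-1}KQ^{-1}KD^{-1}$$
where $D=\diag(K1_N)$ and $Q=\diag(KD^{-1}1_N)$ have positive diagonal
entries $d_i$ and $q_i$.
We also set $G=Q^{-1/2}KD^{-1}$, so that $P=G^\top G$.

\subsection{Low rank approximation}\label{sec:approx}
Let $\tilde K$ be an approximation of $K$.
A tilde on any other symbol means that it is formed from $\tilde K$ in
place of $K$; for instance $\tilde Q=\diag(\tilde K\tilde D^{-1}1_N)$
and $\tilde G=\tilde Q^{-1/2}\tilde K\tilde D^{-1}$.
We use the same hypotheses as \cite{Vales2025}, which allow $\tilde K$
to have negative entries.

\begin{assumption}\label{asm:psd}
Both $\tilde K$ and $K-\tilde K$ are symmetric positive semidefinite.
\end{assumption}
\begin{assumption}\label{asm:dpos}
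Every $\tilde d_i$ is positive.
\end{assumption}
\begin{assumption}\label{asm:qpos}
Every $\tilde q_i$ is positive.
\end{assumption}

The smallest normalization constants are denoted by
$$\delta_d=\min_i\min(d_i,\tilde d_i)\qquad
  \delta_q=\min_i\min(q_i,\tilde q_i).$$
Given Assumptions \ref{asm:kernel}--\ref{asm:dpos}, the symmetric bound
\cite[Theorem 3.2]{Vales2025} reads
\begin{equation}\label{eq:vg-symm}
\norm{L-\tilde L}_*\leq\Bigl[\frac{1}{\min_i d_i}
  +\frac{\sqrt N\tr(K)}{\delta_d^2}
  +\frac{N\tr(K)\tr(K-\tilde K)}{4\delta_d^3}\Bigr]\tr(K-\tilde K).
\end{equation}
Given also Assumption \ref{asm:qpos}, the bistochastic bound
\cite[Theorem 3.7]{Vales2025} reads
\begin{equation}\label{eq:vg-bistoch}
\norm{P-\tilde P}_*\leq(1+\norm{\tilde G})(c_1+c_2+c_3+c_4)
  \tr(K-\tilde K)
\end{equation}
where we have expanded its constant into the four positive terms
\begin{align*}
c_1&=\frac{1}{\sqrt{\min_i q_i}\,\min_i d_i}&
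c_2&=\frac{\sqrt N\tr(K)}{\sqrt{\delta_q}\,\delta_d^2}\\
c_3&=\frac{\sqrt N\tr(K)}{2\delta_q^{3/2}\delta_d^2}&
c_4&=\frac{\sqrt N\tr(K)\norm{K}}{2\delta_q^{3/2}\delta_d^3}.
\end{align*}

\section{Error bounds}\label{sec:error}
In this section we state the two inequalities that we prove.
Assumptions \ref{asm:kernel} and \ref{asm:psd} are imposed from here on.
They give $\norm{K}_F\leq\tr(K)$ and
$\norm{K-\tilde K}_F\leq\tr(K-\tilde K)$, so the last assertion of each
theorem follows at once from its displayed inequality.

\subsection{Symmetric normalization}\label{sec:error-symm}
For the symmetric normalization, the middle term of \eqref{eq:vg-symm}
suffices.

\begin{theorem}\label{thm:symm}
If Assumption \ref{asm:dpos} holds, then
$$\norm{L-\tilde L}_*\leq
  \frac{\sqrt N\norm{K}_F}{\delta_d^2}\norm{K-\tilde K}_F.$$
In particular, \eqref{eq:vg-symm} holds.
\end{theorem}

\begin{remark}\label{rem:symm}
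\
\begin{enumerate}
\item The bound cannot be improved by a constant factor.
  For $N\geq2$ and $0<\epsilon<N$, take $\tilde K=1_N1_N^\top$ and
  $K=\tilde K+\epsilon(I-\tilde K/N)$.
  Then $D=\tilde D=NI$, $\norm{L-\tilde L}_*=\epsilon(N-1)/N$ and
  $\norm{K-\tilde K}_F=\epsilon\sqrt{N-1}$.
  The ratio of the left side to the right side tends to $\sqrt{1-1/N}$
  as $\epsilon\to0$.
\item The proof recovers $L-\tilde L$ from $LR-R\tilde L$ for a positive
  diagonal matrix $R$.
  Bounding a difference of Hermitian matrices by such an expression is
  an idea found in Bhatia, Davis and Kittaneh \cite{Bhatia1991}.
  Here an entrywise computation is enough.
\end{enumerate}
\end{remark}

\subsection{Bistochastic normalization}\label{sec:error-bistoch}
Our main result is \eqref{eq:vg-bistoch} without the terms $c_1$ and
$c_3$, and with a smaller norm of the kernel error.

\begin{theorem}\label{thm:bistoch}
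If Assumptions \ref{asm:dpos} and \ref{asm:qpos} hold, then
$$\norm{P-\tilde P}_*\leq(1+\norm{\tilde G})(c_2+c_4)
  \norm{K-\tilde K}_F.$$
In particular, \eqref{eq:vg-bistoch} holds.
\end{theorem}

\begin{remark}\label{rem:bistoch}
\
\begin{enumerate}
\item The proof in \cite[Appendix B]{Vales2025} estimates five
  intermediate differences,
  $$D-\tilde D,\quad D^{-1}-\tilde D^{-1},\quad Q-\tilde Q,\quad
    Q^{-1/2}-\tilde Q^{-1/2},\quad G-\tilde G,$$
  splitting the third into two terms and the last into three.
  Ours estimates only $KD^{-1}-\tilde K\tilde D^{-1}$, in one norm and
  without splitting it.
  We keep from \cite{Vales2025} the observation that $\norm{G}=1$.
\item The $j$th column of $KD^{-1}-\tilde K\tilde D^{-1}$ is
  $(I-\Pi)z/\tilde d_j$, where $x$ and $z$ are the $j$th columns of $K$
  and $K-\tilde K$, and $\Pi=x1_N^\top/d_j$ is an oblique projection.
  Our column estimate amounts to using $\norm{\Pi}$ in place of
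  $1+\norm{\Pi}$ as a bound for $\norm{I-\Pi}$, which is why $c_1$ and
  $c_3$ do not arise.
  The identity $\norm{I-\Pi}=\norm{\Pi}$ for projections $\Pi\neq0,I$ is
  classical \cite{Kato1960,Szyld2006}, and Xu and Zikatanov
  \cite{Xu2003} used it to remove a similar term from finite element
  error bounds.
  We prove directly the rank one case that we need.
\item The high probability bounds
  \cite[Corollaries 3.4 and 3.9]{Vales2025} are deduced there from
  \eqref{eq:vg-symm} and \eqref{eq:vg-bistoch} by the Markov inequality
  and separate lower bounds for $\delta_d$ and $\delta_q$.
  We do not revisit that step.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We derived stronger forms of both deterministic error bounds of
\cite{Vales2025} from a single estimate for the columns of the kernel
matrix.
Positive semidefiniteness serves only to convert Frobenius norms into
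traces.
Theorem \ref{thm:symm}, apart from its last assertion, and inequality
\eqref{eq:frobenius} below therefore apply to any symmetric $\tilde K$
with positive normalization constants, including sparse approximations
that violate Assumption \ref{asm:psd}.

\appendix
\section{Proofs}\label{app:proof}
For a matrix $X$ with columns $x_j$ we write
$\norm{X}_{2,1}=\sum_j\norm{x_j}_2$.
Since $X=\sum_jx_je_j^\top$, with $e_j$ the standard basis vectors, and
$X1_N=\sum_jx_j$, the triangle inequality gives
\begin{equation}\label{eq:columns}
\norm{X}_*\leq\norm{X}_{2,1}\qquad\norm{X1_N}_2\leq\norm{X}_{2,1}.
\end{equation}
The two theorems follow, independently of each other, from the next
lemma.

\begin{lemma}\label{lem:columns}
The matrix $W=K\tilde D-\tilde KD$ obeys
$\norm{W}_{2,1}\leq\sqrt N\norm{K}_F\norm{K-\tilde K}_F$.
\end{lemma}
\begin{proof}
Let $x$ and $y$ be the $j$th columns of $K$ and $\tilde K$, and let
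$z=x-y$.
By symmetry $d_j=x^\top1_N$ and $\tilde d_j=y^\top1_N$, so the $j$th
column of $W$ is $S1_N$ with
$$S=xy^\top-yx^\top=zx^\top-xz^\top.$$
The nonzero singular values of a real skew-symmetric matrix come in
equal pairs, so
$$\norm{S}^2\leq\tfrac12\norm{S}_F^2
  =\norm{x}_2^2\norm{z}_2^2-(x^\top z)^2.$$
Hence $\norm{S1_N}_2\leq\sqrt N\norm{x}_2\norm{z}_2$.
Now sum over $j$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Symmetric normalization}\label{app:proof-symm}
\begin{proof}[Proof of Theorem \ref{thm:symm}]
Put $r_i=(\tilde d_i/d_i)^{1/2}$ and
$$Z_{ij}=\frac{r_jL_{ij}-r_i\tilde L_{ij}}{r_i+r_j}
  =\frac{W_{ij}}
  {d_j(\tilde d_i\tilde d_j)^{1/2}+\tilde d_j(d_id_j)^{1/2}}$$
where the second form results from multiplying numerator and denominator
by $d_j(d_i\tilde d_j)^{1/2}$.
The first form gives $Z+Z^\top=L-\tilde L$, and the second gives
$\abs{Z_{ij}}\leq\abs{W_{ij}}/(2\delta_d^2)$.
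By \eqref{eq:columns},
$\norm{L-\tilde L}_*\leq2\norm{Z}_{2,1}\leq\norm{W}_{2,1}/\delta_d^2$,
and Lemma \ref{lem:columns} completes the proof.
\end{proof}

\subsection{Bistochastic normalization}\label{app:proof-bistoch}
We use the standard H\"older inequalities
$\norm{XY}_*\leq\norm{X}\norm{Y}_*$ and
$\norm{XY}_*\leq\norm{X}_F\norm{Y}_F$ \cite[Chapter IV]{Bhatia1997}.

\begin{proof}[Proof of Theorem \ref{thm:bistoch}]
Let $B=Q^{-1}KD^{-1}$, so that $P=B^\top QB$, and likewise with tildes.
Let
$$H=QB-\tilde Q\tilde B=KD^{-1}-\tilde K\tilde D^{-1}
  =W(D\tilde D)^{-1}.$$
Adding $B^\top H=P-B^\top\tilde Q\tilde B$ to
$H^\top\tilde B=B^\top Q\tilde B-\tilde P$, and noting that
$Q-\tilde Q=\diag(H1_N)$, we obtain
$$P-\tilde P=B^\top H+H^\top\tilde B-B^\top\diag(H1_N)\tilde B.$$
By \eqref{eq:columns}, both $\norm{H}_*$ and $\norm{\diag(H1_N)}_F$ are
at most $\norm{H}_{2,1}\leq\norm{W}_{2,1}/\delta_d^2$.
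The H\"older inequalities and Lemma \ref{lem:columns} therefore give
\begin{equation}\label{eq:frobenius}
\norm{P-\tilde P}_*\leq
  \bigl(\norm{B}+\norm{\tilde B}+\norm{B}\norm{\tilde B}_F\bigr)
  \frac{\sqrt N\norm{K}_F}{\delta_d^2}\norm{K-\tilde K}_F.
\end{equation}

It remains to read off the constants.
By definition $P1_N=\tilde P1_N=1_N$.
Thus $\norm{\tilde G}^2=\norm{\tilde P}\geq1$, while
$\norm{G}^2=\norm{P}=1$ because $P$ is symmetric and stochastic.
Since $B=Q^{-1/2}G$ and
$\tilde B=\tilde Q^{-1/2}\tilde G=\tilde Q^{-1}\tilde K\tilde D^{-1}$,
$$\norm{B}+\norm{\tilde B}\leq\frac{1+\norm{\tilde G}}{\sqrt{\delta_q}}
  \qquad
  \norm{B}\norm{\tilde B}_F
  \leq\frac{\norm{\tilde K}_F}{\delta_q^{3/2}\delta_d}
  \leq(1+\norm{\tilde G})
  \frac{\norm{\tilde K}_F}{2\delta_q^{3/2}\delta_d}.$$
Finally, $\norm{K}_F\leq\tr(K)$ and
$\norm{K}_F\norm{\tilde K}_F\leq\norm{K}\tr(K)$, the latter because
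$\norm{X}_F^2\leq\norm{X}\tr(X)\leq\norm{K}\tr(K)$ for $X=K$ and
$X=\tilde K$.
Substitution in \eqref{eq:frobenius} produces the constant
$(1+\norm{\tilde G})(c_2+c_4)$.
\end{proof}

\section*{Use of Generative AI}
The proofs and the text of this note were produced by the AI model
Claude.

\end{document}
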